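# Sharp exponents for the conditional score of diffusion models with a pre-trained mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification and regression diffusion models (CARD) condition on a pre-trained mean and diffuse towards it. Li (2025) bounded the error of approximating their conditional score at a positive time, for $\beta$-Hölder conditional densities below an envelope $c_1e^{-c_2|y|^2/2}$. We determine how far such a bound can be improved. Although the diffused density is smooth and positive in the response, the optimal exponent varies with time. It is governed by the signal-to-noise ratio $K=\gamma_t^2/(c_2\sigma_t^2)$ of the envelope, through
$$\kappa(K)=\max_{1\le r\le2}\{r-r(r-1)K\}.$$
For a $k$-dimensional condition, the best worst-case squared error of ReLU networks with $S$ parameters and polylogarithmic depth is $S^{-\beta\kappa/k+o(1)}$. The minimax risk from $n$ samples is $n^{-\alpha+o(1)}$, where $\alpha=\min\{2\beta/(2\beta+k),\,\beta\kappa/(\beta+k)\}$. Both results hold for every $\beta>0$. We also find the sharp dependence on the accuracy of the pre-trained mean. An exact mean gains one factor $\gamma_t^2$ and changes neither exponent at any fixed time.

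## 1 Introduction

Diffusion models generate data by reversing a noising process (Ho et al., 2020). The reversal requires the score of the noised distribution, so guarantees for these models rest on how well that score can be represented and learned. In CARD (Han et al., 2022), a pre-trained regression model supplies both the condition and the centre of the noising process.

Li (2025) gives two results for CARD. The first, following Kwon et al. (2022), bounds the Wasserstein error in terms of the squared score errors $H(t)$. The second concerns times bounded away from zero and Hölder densities with Gaussian tails. Up to a logarithmic factor, it states that
$$H(t)\lesssim N^{-\beta}\gamma_t^{-d/2}+N^{-d}\sigma_t^{-d}. \tag{1}$$
Here $\gamma_t$ and $\sigma_t$ are the signal and noise scales. Each of the $d$ response coordinates and $k$ condition coordinates is divided into $N$ intervals.

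This bound raises three questions. The squared error of a $\beta$-smooth approximation is usually $N^{-2\beta}$, so is the exponent $\beta$ real? Should the error grow as $\gamma_t\to0$? What does an accurate pre-trained mean contribute? We answer all three with matching upper and lower bounds.

### 1.1 Main contributions

**The approximation exponent.** With about $N^k$ parameters, the optimal error at a fixed time is $N^{-\beta\kappa(K)+o(1)}$. Its exponent equals $\beta$ exactly when $K\ge1$, and it is below $2\beta$ at every finite time. The lower bound applies to every function class of the given pseudo-dimension.

**The estimation exponent.** We determine the minimax risk. For $K<1$, it is polynomially smaller than the rate obtained by balancing the optimal approximation error against $S/n$.

**The value of the pre-trained mean.** Suppose that the mean has error at most $\tau$, and let $\mathcal E$ be the fixed-time rate in either problem. Up to subpolynomial factors, the optimal error is $\gamma_t^4\mathcal E+\gamma_t^2\min(\tau^2,\mathcal E)$, uniformly up to logarithmic time horizons.

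### 1.2 Related Work

**Score theory for diffusion models.** Without a condition, the score of a sub-Gaussian law at a fixed positive time can be estimated at rate $1/n$ up to logarithms (Zhang et al., 2024; Wibisono et al., 2024). Dou et al. (2024) give sharp rates for compactly supported densities bounded below. Liu (2026) gives sharp rates from noisy observations under general tail constraints. For sub-Gaussian laws, the exponent of $n$ in these results depends on neither the fixed time nor the tail constant.

**Score theory for conditional diffusion models.** The closest work is Fu et al. (2024), on which (1) is modelled. Under Assumption 1 below, they obtain approximation error $S^{-\beta/(d+k)}$ and time-averaged risk $n^{-\beta/(\beta+d+k)}$, up to logarithms and factors depending on the stopping time. Their bounds also cover times tending to zero. They obtain faster rates when the density has a matching Gaussian lower bound.

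Tang et al. (2024) assume compact support and a density bounded below. At a fixed time, their networks have the size needed for a $k$-dimensional regression. The disappearance of $d$ at positive times is therefore known in that setting. To our knowledge, the time-dependent exponents, their lower bounds and the dependence on $\tau$ are new.

**Sources of the techniques.** The function $\kappa$ is implicit in sparse normal mixture detection (Ingster, 1997; Donoho and Jin, 2004). For sparsity $n^{-\vartheta}$ and signal $\sqrt{2\varrho\log n}$, the detection boundary is $\vartheta\kappa(\varrho/\vartheta)=1$. Block et al. (2022) use a rare distant component to obtain tail-dependent exponents for smoothed Wasserstein distances. The limit $K\to0$ is consistent with the Hellinger and total variation comparison of Jung and Gao (2026) for bounded mixing laws.

Local expansions of the Gaussian kernel appear in Oko et al. (2023) and Fu et al. (2024). Pseudo-dimension lower bounds go back to Maiorov and Ratsaby (1999). Estimation rates that improve where a density is small were studied by Patschkowski and Rohde (2016).

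### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm and $\varphi$ for the standard Gaussian density on $\mathbb R^d$. The squared Hellinger distance is $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The $\beta$-Hölder norm controls all derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorm of the highest ones.

We put $L=\log N$ in approximation statements and $L=\log n$ in estimation statements. Constants $c,C>0$ depend only on the fixed parameters $\beta,d,k,B,c_1,c_2,f,t_0,A$ introduced below. We write $x\preceq y$ if $x\le e^{C\sqrt L}y$, and $x\approx y$ if $x\preceq y\preceq x$. This notation absorbs powers of $L$.

### 1.4 Organization

Section 2 describes the model. Sections 3 and 4 state the approximation and estimation results. Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## 2 Background

**CARD.** The condition $U$ is uniform on $[0,1]^k$, and the response $Y_0\in\mathbb R^d$ has conditional density $q(y|u)$. For a known affine map $f:\mathbb R^k\to\mathbb R^d$, the forward process is
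$$dY_t=-\tfrac12\,(Y_t-f(U))\,dt+dW_t .$$
In Li's setting, $U$ is the output of the pre-trained model, $k=d$ and $f(u)=u$. The choice $f=0$ gives the model of Fu et al. (2024). Other noise schedules are time changes of this one. With an independent standard Gaussian $\xi$,
$$Y_t=\gamma_tY_0+(1-\gamma_t)f(U)+\sigma_t\xi,\qquad \gamma_t=e^{-t/2},\quad\sigma_t^2=1-e^{-t}.$$

**Score matching.** Let $q_t(y|u)$ be the conditional density of $Y_t$. The error of a measurable function $s$ is
$$H_t(s;q)=\int_{[0,1]^k}\int_{\mathbb R^d}|s(y,u)-\nabla_y\log q_t(y|u)|^2\,q_t(y|u)\,dy\,du .$$

**Pseudo-dimension.** For a class of vector fields, we use the pseudo-dimension of their first coordinates. This is the largest number of input–threshold pairs on which those coordinates realize every pattern of exceeding or not exceeding the thresholds.

## 3 Sharp Bounds for Approximating the Conditional Score

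### 3.1 Technical Assumptions

**Assumption 1 (Smoothness and light tail).** The function $(y,u)\mapsto q(y|u)$ has $\beta$-Hölder norm at most $B$, and $q(y|u)\le c_1e^{-c_2|y|^2/2}$.

**Assumption 2 (Conditional mean).** For every $u$, $\left|\int y\,q(y|u)\,dy-f(u)\right|\le\tau$.

Assumption 1 is the light tail condition of Li (2025) and Fu et al. (2024). Assumption 2 quantifies Li's requirement that the pre-trained mean be accurate. The value $\tau=0$ describes an exact mean, and $\tau=\infty$ imposes no restriction.

Let $\mathcal Q_\tau$ be the class satisfying both assumptions. Throughout, $B$ and $c_1$ exceed a constant depending only on $\beta,d,k,c_2,f$. Some such condition is needed, since the class is empty for small $c_1$. We also fix $t_0>0$ and $A>0$.

### 3.2 Approximation guarantee and lower bound

Set $K_t=\gamma_t^2/(c_2\sigma_t^2)$ and $\kappa_t=\kappa(K_t)$, where
$$\kappa(K)=\max_{1\le r\le2}\{r-r(r-1)K\}=\begin{cases}1,&K\ge1,\\[2pt] (1+K)^2/(4K),&1/3\le K\le1,\\[2pt] 2-2K,&0<K\le1/3.\end{cases} \tag{2}$$
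For $K\le1$, the maximizer is $r=\min\{2,(1+K)/(2K)\}$. Define
$$\Phi_{t,\tau}(\mathcal E)=\gamma_t^4\,\mathcal E+\gamma_t^2\min(\tau^2,\mathcal E).$$

**Theorem 1.** For all sufficiently large integers $N$, all $t\in[t_0,A\log N]$ and all $\tau\in[0,\infty]$, the following hold.

(a) Every class $\mathcal S$ of pseudo-dimension at most $N^k$ satisfies
$$\sup_{q\in\mathcal Q_\tau}\inf_{s\in\mathcal S}H_t(s;q)\ge e^{-C\sqrt{\log N}}\,\Phi_{t,\tau}(N^{-\beta\kappa_t}).$$

(b) For every $q\in\mathcal Q_\tau$, there is a ReLU network $s$ with at most $N^k(\log N)^C$ nonzero parameters and depth at most $(\log N)^C$ such that
$$H_t(s;q)\le e^{C\sqrt{\log N}}\,\Phi_{t,\tau}(N^{-\beta\kappa_t}).$$
This bound also holds for each fixed $u$, without averaging over $u$.

Compared with (1), part (b) removes the term $N^{-d}$ and reduces the number of pieces from $N^{d+k}$ to about $N^k$. It also replaces the growing factor $\gamma_t^{-d/2}$ by $\gamma_t^2$, or by $\gamma_t^4$ for an exact mean. Part (a) rules out any further polynomial improvement.

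**Corollary 1.** Fix $t>0$, $\tau\in[0,\infty]$ and a sufficiently large constant $C'$. Consider ReLU networks with at most $S$ nonzero parameters, of arbitrary magnitude, and depth at most $(\log S)^{C'}$. Their worst-case approximation error over $\mathcal Q_\tau$ is $S^{-\beta\kappa_t/k+o(1)}$.

In particular, when $k>d$ and $K_t\ge1$, the fast rate $S^{-2\beta/(d+k)}$ of Fu et al. (2024) is impossible under Assumption 1 alone.

## 4 Sharp Bounds for Estimating the Conditional Score

### 4.1 Minimax guarantee

An estimator now uses $n$ independent copies of $(U,Y_0)$. Put
$$\alpha_t=\min\left\{\frac{2\beta}{2\beta+k},\ \frac{\beta\kappa_t}{\beta+k}\right\}.$$

**Theorem 2.** For all sufficiently large $n$, all $t\in[t_0,A\log n]$ and all $\tau\in[0,\infty]$,
$$e^{-C\sqrt{\log n}}\,\Phi_{t,\tau}(n^{-\alpha_t})\le\inf_{\hat s}\sup_{q\in\mathcal Q_\tau}\mathbb E\,H_t(\hat s;q)\le e^{C\sqrt{\log n}}\,\Phi_{t,\tau}(n^{-\alpha_t}).$$

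The same arguments determine the early-stopped score matching loss.

**Corollary 2.** If $t_0+1\le T\le A\log n$, then for every $\tau\in[0,\infty]$,
$$\inf_{(\hat s_t)}\sup_{q\in\mathcal Q_\tau}\mathbb E\int_{t_0}^TH_t(\hat s_t;q)\,dt=n^{-\alpha_{t_0}+o(1)}.$$

The regression exponent $2\beta/(2\beta+k)$ is reached exactly when $K_t\le K_*$, where
$$K_*=\frac{\beta}{2\beta+k}\quad\text{if }\beta\le k,\qquad K_*=\frac{(\sqrt{2\beta+2k}-\sqrt k)^2}{2\beta+k}\quad\text{if }\beta\ge k.$$
Balancing $S^{-\beta\kappa_t/k}$ against $S/n$ gives the exponent $\beta\kappa_t/(\beta\kappa_t+k)$. This is strictly smaller than $\alpha_t$ whenever $K_t<1$. That standard argument therefore misses the minimax rate even with an optimal approximation theorem.

As an example, take $c_2=1$ and $\beta=k=d$. The exponents of Fu et al. (2024) are then $1/2$ in $S$ and $1/3$ in $n$. The optimal exponents are as follows.

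| Time | Exponent in $S$ | Exponent in $n$ |
|---|---|---|
| $0<t\le\log2$ | $1$ | $1/2$ |
| $\log2\le t\le\log4$ | $1/(4\gamma_t^2\sigma_t^2)$ | $1/(8\gamma_t^2\sigma_t^2)$ |
| $t\ge\log4$ | $2-2\gamma_t^2/\sigma_t^2$ | $2/3$ |

### 4.2 Overview of the Proofs

Smoothness allows a component of mass $\delta=N^{-\beta}$ to be switched on or off independently in each of $N^k$ cells of the condition. The envelope allows that component to lie at distance about $\sqrt{2\log(1/\delta)/c_2}$. After noising, it competes with the Gaussian tail of the main component, and its squared effect on the score can be as large as $\delta^{\kappa}$. Placing it symmetrically preserves the mean. This gives the main lower bound.

For the upper bounds, we reconstruct the score from polylogarithmically many nonnegative local moments $\mu_j(u)$. Lemma 1 bounds the score error by a sum of terms
$$(\hat\mu_j-\mu_j)^2(\hat\mu_j+\mu_j)^{\kappa-2}.$$
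This loss interpolates between Hellinger loss at $\kappa=1$ and squared loss at $\kappa=2$. Uniform approximation of the moments gives Theorem 1(b). For Theorem 2, we estimate each moment at every possible order of magnitude, each with its own resolution, and combine the estimates.

## Conclusions

For Hölder conditional densities with Gaussian tails, the difficulty of the score depends on time through $\kappa(K_t)$. A pre-trained mean leaves this exponent unchanged. It gives a polynomial gain only at late times, and only when $\tau^2$ is below the rate $\mathcal E$.

Our bounds match up to factors $e^{C\sqrt L}$ and do not cover $t\to0$. The estimator in Theorem 2 is information-theoretic, and we do not show that a network trained by score matching attains its rate. We make no claim about the sharpness of Li's Wasserstein inequality.

## Appendix A. Proof details of the upper bounds

### A.1 Cited results and Gaussian representation

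Besides Sauer's lemma and elementary testing inequalities, the proofs use five published results.

- **(R1)** A function on $[0,1]^k$ of bounded $\beta$-Hölder norm is approximated uniformly within $CN^{-\beta}$ by a ReLU network with $CN^k\log N$ nonzero parameters and depth $C\log N$ (Schmidt-Hieber, 2020, Theorem 5).
- **(R2)** For $\Theta\ge2$ and $0<\epsilon<1$, multiplication on $[-\Theta,\Theta]^2$ is approximated within $\epsilon$ by a ReLU network of size and depth $O(\log(\Theta/\epsilon))$ (Yarotsky, 2017, Proposition 3, rescaled).
- **(R3)** A subset of a fixed $\beta$-Hölder ball on $[0,1]^k$ has a uniform $\epsilon$-net of log-cardinality at most $C\epsilon^{-k/\beta}$ (Kolmogorov and Tikhomirov, 1959).
- **(R4)** For a finite set $\mathcal P$ of laws, there is an estimator $\hat P\in\mathcal P$ such that, given $n$ independent samples from any law $P$,
$$\mathbb E\,h^2(P,\hat P)\le C\Big\{\min_{Q\in\mathcal P}h^2(P,Q)+\frac{1+\log|\mathcal P|}{n}\Big\}$$
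(Birgé, 2006).
- **(R5)** A fixed ReLU architecture with $S$ parameters has pseudo-dimension $O(S\log S\cdot\text{depth})$ (Bartlett et al., 2019).

Put $a=\gamma_t/\sigma_t$, $X=Y_0-f(U)$ and $Z=(Y_t-f(U))/\sigma_t=aX+\xi$. Then $K_t=a^2/c_2$ and
$$e^{-AL/2}\le\gamma_t\le a\le C\gamma_t\le C.$$
Let $\rho(x|u)$ and $p(z|u)$ be the conditional densities of $X$ and $Z$. Let $D(z,u)=\mathbb E[X|Z=z,U=u]$. Differentiating the Gaussian convolution gives
$$\nabla\log q_t(y|u)=\frac{-z+aD(z,u)}{\sigma_t},\qquad z=\frac{y-f(u)}{\sigma_t}.$$
Write any candidate score as $s=(-z+aD_s)/\sigma_t$. Then $H_t(s;q)=(a/\sigma_t)^2J(D_s)$, where
$$J(D')=\int J_u(D')\,du,\qquad J_u(D')=\int|D'-D|^2\,p\,dz .$$
Let $\mathcal E$ denote $N^{-\beta\kappa_t}$ or $n^{-\alpha_t}$, as appropriate. Both theorems reduce to bounding $J$ above and below, in the sense of $\preceq$, by
$$a^2\mathcal E+\min(\tau^2,\mathcal E). \tag{3}$$

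By Assumption 1, the function $u\mapsto\rho(x|u)=q(x+f(u)|u)$ has Hölder norm at most $C$, uniformly in $x$. Also,
$$\rho(x|u)\le Ce^{-c_2|x|^2/2+C|x|}. \tag{4}$$
Jensen's inequality then gives
$$\frac{p(z|u)}{\varphi(z)}=\mathbb E\big[e^{az\cdot X-a^2|X|^2/2}\,\big|\,u\big]\ge ce^{-C|z|}. \tag{5}$$

### A.2 Truncation and local moments

Put $\varepsilon=e^{-(A+2\beta+1)L}$, so that $\varepsilon\le a^2\mathcal E$. By (4), we can choose $R_1=C\sqrt L$ such that $\Lambda=[-R_1,R_1]^d$ satisfies
$$\mathbb E[(1+|X|^2)\mathbf 1_{X\notin\Lambda}|u]\le\varepsilon,\qquad\mathbb P(Z\notin\Lambda|u)\le\varepsilon^2 \tag{6}$$
for all $u$ and all $t\ge t_0$.

Partition $\Lambda$ into cubes $I=x_I+\eta[0,1]^d$, with $\frac12L^{-1/2}\le\eta\le L^{-1/2}$. For a multi-index $\nu$, define
$$\mu_{I\nu}(u)=\int_I\Big(\frac{x-x_I}{\eta}\Big)^\nu\rho(x|u)\,dx .$$
These functions have Hölder norm at most $C$. By (4),
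$$0\le\mu_{I\nu}\le\mu_{I0}\le\lambda_I:=\min\{1,\ e^{-c_2|x_I|^2/2+C\sqrt L}\}. \tag{7}$$
Let $\mathcal I$ be the set of pairs $j=(I,\nu)$ of total degree $|\nu|\le\lceil\log_2(1/\varepsilon)\rceil$. It has $O(L^{2d})$ elements.

We use one of two kernels $g$, each with a clipping level $M\le L$:

- The *plain* kernel is $g(z,x)=x$, with $M=L$.
- The *centred* kernel is $g(z,x)=x\,(1-e^{-az\cdot x+a^2x\cdot x/2})$, with $M=aL^2$. It is used only when $a\le1/L$.

For the centred kernel,
$$g(z,x)\varphi(z-ax)=x\{\varphi(z-ax)-\varphi(z)\}.$$
In both cases, for large $L$, we have $|g(z,x)|\le M$ for $z\in\Lambda$ and complex $x$ with $\max_i|x_i|\le R_1+4$. In the centred case this holds because the exponent has modulus at most $CaL\le C$, so $|g|\le CaL^{3/2}$.

Write $\varphi_I(z)=\varphi(z-ax_I)$. For $x=x_I+\eta v$,
$$\frac{\varphi(z-ax)}{\varphi_I(z)}=\exp\{a\eta(z-ax_I)\cdot v-a^2\eta^2v\cdot v/2\}.$$
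For $z\in\Lambda$, this exponent is bounded on the complex polydisc $\max_i|v_i|\le4$. It follows that
$$p(z|u)\ge c\,\mu_{I\nu}(u)\,\varphi_I(z)\qquad(z\in\Lambda). \tag{8}$$
Expand in $v$:
$$\varphi(z-ax)=\sum_\nu P_{I\nu}(z)v^\nu,\qquad g(z,x)\varphi(z-ax)=\sum_\nu Q_{I\nu}(z)v^\nu .$$
Cauchy's estimates give
$$|P_{I\nu}(z)|+|Q_{I\nu}(z)|/M\le C4^{-|\nu|}\varphi_I(z)\qquad(z\in\Lambda). \tag{9}$$

Given functions $\hat\mu_j$ with values in $[0,\lambda_I]$, define
$$\hat p=\max\Big\{\varepsilon,\sum_{j\in\mathcal I}P_j\hat\mu_j\Big\},\qquad\hat m=\sum_{j\in\mathcal I}Q_j\hat\mu_j,\qquad\hat D=\operatorname{clip}_M(\hat m/\hat p). \tag{10}$$
Here $\operatorname{clip}_M$ is the projection onto $[-M,M]^d$.

### A.3 Stability of the score

For $x,x'\ge0$, let $\ell_\kappa(x,x')=(x-x')^2(x+x')^{\kappa-2}$, with $\ell_\kappa(0,0)=0$. For $\kappa\in[1,2]$, we have $\ell_\kappa(x,x')\le|x-x'|^\kappa$, and $\ell_\kappa(x,x')$ is increasing in $x$ on $[x',\infty)$.

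**Lemma 1.** For every $u$, the plain kernel gives
$$J_u(\hat D)\preceq M^2\sum_{j\in\mathcal I}\ell_{\kappa_t}(\hat\mu_j(u),\mu_j(u))+\varepsilon .$$
The centred kernel gives the same bound with $\tau^2$ added.

**Proof.** Fix $u$ and omit it from the notation.

*Step 1: truncation.* By (6), Cauchy–Schwarz and $\mathbb E|D(Z)|^4\le\mathbb E|X|^4\le C$, the region $z\notin\Lambda$ contributes at most $C\varepsilon$.

On $\Lambda$, put $m(z)=\int_\Lambda g(z,x)\varphi(z-ax)\rho(x)\,dx$, so that $|m/p|\le M$. For the plain kernel,
$$D-m/p=\mathbb E[X\mathbf 1_{X\notin\Lambda}|Z=z],$$
whose squared $L^2(p)$ norm is at most $\varepsilon$.

For the centred kernel, there is the additional term $\mathbb E[X\mathbf 1_{X\in\Lambda}]\,\varphi/p$. Its coefficient has norm at most $\tau+\sqrt\varepsilon$, and $\int\varphi^2/p\le C$ by (5). It therefore contributes at most $C(\tau^2+\varepsilon)$. It remains to bound $\int_\Lambda|\hat D-m/p|^2p$.

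*Step 2: the ratio.* Put
$$\Delta_j=|\hat\mu_j-\mu_j|,\qquad e_j=\Delta_j\varphi_I,\qquad e_*=\varepsilon+\sum_{j\in\mathcal I} e_j.$$
The omitted multi-indices satisfy $\sum4^{-|\nu|}\le C\varepsilon$, and $\sum_I\mu_{I0}\le1$. Hence (6) and (9) give
$$|\hat p-p|+|\hat m-m|/M\le Ce_*\quad\text{on }\Lambda .$$
If $Ce_*\le p/2$, then $|\hat m/\hat p-m/p|\le C'Me_*/p$, and clipping does not increase this error. In all cases, $|\hat D-m/p|\le2\sqrt d\,M$. Therefore
$$|\hat D-m/p|^2p\le CM^2\min\Big\{p,\frac{e_*^2}{p}\Big\}\le\frac{2CM^2e_*^2}{p+e_*}\preceq M^2\Big(\varepsilon+\sum_j\frac{e_j^2}{p+e_j}\Big). \tag{11}$$
The last step uses Cauchy–Schwarz over the $|\mathcal I|+1$ terms of $e_*$.

*Step 3: interpolation.* Put $\bar\mu_j=\hat\mu_j+\mu_j\le2(\mu_j+\Delta_j)$. We may assume $\bar\mu_j>0$. By (5) and (8), for $z\in\Lambda$ and $r\in[1,2]$,
$$p+e_j\succeq\varphi+\bar\mu_j\varphi_I\ge\varphi^{r-1}(\bar\mu_j\varphi_I)^{2-r}.$$
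Consequently,
$$\int_\Lambda\frac{e_j^2}{p+e_j}\preceq\Delta_j^2\,\bar\mu_j^{\,r-2}\int_{\mathbb R^d}\varphi_I^r\varphi^{1-r}=\Delta_j^2\,\bar\mu_j^{\,r-2}\,e^{r(r-1)a^2|x_I|^2/2}.$$
Since $\bar\mu_j\le2\lambda_I$ and $a^2=c_2K_t$, (7) gives $e^{a^2|x_I|^2/2}\preceq\bar\mu_j^{-K_t}$. Thus
$$\int_\Lambda\frac{e_j^2}{p+e_j}\preceq\Delta_j^2\,\bar\mu_j^{\,r-r(r-1)K_t-2}.$$
Choose the maximizing $r$ in (2), and integrate (11) over $\Lambda$. ∎

Use the centred kernel if $a\le1/L$ and $\tau^2\le\mathcal E$. Use the plain kernel otherwise; in that case (3) is $\succeq\mathcal E$. With this choice, Lemma 1 yields
$$\sum_j\ell_{\kappa_t}(\hat\mu_j,\mu_j)\preceq\mathcal E\quad\Longrightarrow\quad J_u(\hat D)\preceq a^2\mathcal E+\min(\tau^2,\mathcal E). \tag{12}$$
The same implication holds after integrating over $u$ and taking expectations.

### A.4 Proof of Theorem 1(b)

Approximate each $\mu_j$ using (R1), and clip the output to $[0,\lambda_I]$. Then $\ell_{\kappa_t}(\hat\mu_j,\mu_j)\le CN^{-\beta\kappa_t}$ for every $u$, so (12) applies. This part of the network has at most $N^kL^C$ parameters.

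It remains to implement (10) for $z\in\Lambda$. The functions $P_j$ and $Q_j$ are entire in $z$. By Cauchy's estimates in $v$, they are bounded by $e^{CL}$ on the polydisc $\max_i|z_i|\le4R_1$. For any fixed $A'$, their Taylor polynomials in $z/R_1$ of degree $O(L)$ therefore approximate them on $\Lambda$ within $e^{-A'L}$. The coefficients are at most $e^{CL}$.

For the reciprocal, rescale $\hat p$ to a number $x\in[e^{-CL},1]$ and use
$$\frac1x=\prod_{i<i_0}\big(1+(1-x)^{2^i}\big)+\frac{(1-x)^{2^{i_0}}}{x}.$$
The remainder is at most $e^{-A'L}$ for some $i_0=O(L)$.

Thus $\hat D$ can be computed from $(z,(\hat\mu_j))$ within $\varepsilon/2$ in $L^C$ steps. Each step is an affine map, a maximum, a minimum or a product of two numbers. All coefficients and intermediate values are at most $e^{CL}$, so each step amplifies small errors by at most $e^{CL}$.

Replace each product using (R2), with accuracy $\exp(-L^{C'})$ for a large constant $C'$. The resulting network has size and depth $L^{O(1)}$ and error at most $\varepsilon$ for $z\in\Lambda$. Clip its output to $[-M,M]^d$. By (6), its loss is at most $2J_u(\hat D)+C\varepsilon$. Finally, the maps $(y,u)\mapsto z$ and $(z,D_s)\mapsto s$ are affine. ∎

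### A.5 Proof of the upper bound in Theorem 2

**Lemma 2.** Let $\chi:\mathbb R^d\to[0,1]$ be known. Suppose that $\mu(u)=\mathbb E[\chi(X)|U=u]$ belongs to a fixed $\beta$-Hölder ball. There is an estimator $\hat\mu$ with values in $[0,1]$ such that, for all $\kappa\in[1,2]$,
$$\mathbb E\int\ell_\kappa(\hat\mu,\mu)\,du\le C\log n\cdot\max\{n^{-2\beta/(2\beta+k)},\ n^{-\beta\kappa/(\beta+k)}\}.$$

**Proof.** Put $b=\beta/(2\beta+k)$ and $\delta=n^{-\beta/(\beta+k)}$, so that $(\delta/n)^b=\delta$. Let $\mathcal W=\{2^i\delta:i\ge0\}\cap(0,1]$. For $w\in\mathcal W$, set
$$d_w(x,x')=|\sqrt{x+w}-\sqrt{x'+w}|,\qquad\epsilon_w=(w/n)^b,\qquad v_w=\frac{\epsilon_w^2}{w}=\frac{\epsilon_w^{-k/\beta}}{n}.$$

*Step 1: one level.* Given the data, draw independent $V_i\sim\operatorname{Bernoulli}((\chi(X_i)+w)/4)$. The pairs $(U_i,V_i)$ are independent, with conditional success probability $(\mu+w)/4\le1/2$.

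For two candidates $\mu,\mu'$ with values in $[0,1]$, the squared Hellinger distance between the corresponding laws lies between $\frac14\int d_w(\mu,\mu')^2$ and $\frac12\int d_w(\mu,\mu')^2$. Apply (R4) to an $\epsilon_w$-net of the $[0,1]$-valued members of the Hölder ball. Since $d_w(x,x')^2\le(x-x')^2/w$, (R3) shows that the resulting estimator satisfies
$$\mathbb E\int d_w(\hat\mu_w,\mu)^2\le Cv_w.$$

*Step 2: combining the levels.* Let $\hat\mu(u)$ be the smallest minimizer over $x\in[0,1]$ of
$$\sum_{w\in\mathcal W}d_w(x,\hat\mu_w(u))^2/v_w.$$
The triangle inequality and minimality give
$$\Xi(u):=\sum_w\frac{d_w(\hat\mu(u),\mu(u))^2}{v_w}\le4\sum_w\frac{d_w(\hat\mu_w(u),\mu(u))^2}{v_w}.$$
Hence $\mathbb E\int\Xi\le C\log n$.

*Step 3: the loss.* Where $\hat\mu+\mu\le\delta$, we have $\ell_\kappa\le\delta^\kappa$. Elsewhere, choose $w\in\mathcal W$ with $w\le\hat\mu+\mu\le4w$. Then $(\hat\mu-\mu)^2\le12w\,d_w(\hat\mu,\mu)^2$, so
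$$\ell_\kappa(\hat\mu,\mu)\le12w^{\kappa-1}v_w\,\Xi=12w^{\kappa-2}(w/n)^{2b}\,\Xi .$$
The factor $w^{\kappa-2}(w/n)^{2b}$ is monotone in $w$. It equals $\delta^\kappa$ at $w=\delta$ and $n^{-2b}$ at $w=1$. Integrating proves the lemma. ∎

Apply Lemma 2 to each $\chi(x)=\mathbf 1_I(x)((x-x_I)/\eta)^\nu$. Clip the result to $[0,\lambda_I]$, which does not increase $\ell_\kappa$. Then (12) gives the upper bound in Theorem 2. Since $J$ is convex, averaging over the auxiliary Bernoulli variables gives a nonrandomized estimator with the same guarantee. ∎

## Appendix B. Proof details of the lower bounds

### B.1 Three families of conditional densities

Let $X^0$ have independent coordinates with a common even $C^\infty$ density supported on $[-1,1]$. Let $G_0$ be the density of $X^0$. Let $G_R^\pm$ be its translates by $\pm R$ in the first coordinate, and put $G_R=(G_R^++G_R^-)/2$.

Fix a smooth function $\psi:\mathbb R^k\to[0,1]$ that is supported in $(0,1)^k$ and equals $1$ on $[1/4,3/4]^k$. Let $N_*$ be an integer with $cL\le\log N_*\le CL$. For a binary vector $\omega$ indexed by $i\in\{0,\dots,N_*-1\}^k$, define
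$$\theta_\omega(u)=\theta_0+\delta\sum_i\omega_i\psi(N_*u-i),$$
$$q_\omega(y|u)=(1-\theta_\omega(u))\,F_0(y-f(u))+\theta_\omega(u)\,F_1(y-f(u)).$$
We use three choices. The last column is the separation proved in Lemma 3.

| Family | $(F_0,F_1)$ | $\theta_0$ | $\delta$ | Separation |
|---|---|---|---|---|
| Tail | $(G_0,G_R)$ | $0$ | $N_*^{-\beta}$ | $a^2\delta^{\kappa_t}$ |
| Bulk | $(G_0,G_R)$ | $1/2$ | $N_*^{-\beta}$ | $a^2\delta^2$ |
| Mean ($\tau>0$) | $(G_R^-,G_R^+)$ | $1/2$ | $\min(N_*^{-\beta},\tau/20)$ | $\delta^2$ |

For the bulk and mean families, take $R=10$. For the tail family, take
$$R=\sqrt{\frac{2\log(1/\delta)}{\max(c_2,a^2)}}-C_f,\qquad C_f=\sqrt d+\sup_{u\in[0,1]^k}|f(u)|.$$
With $K'=\min(K_t,1)$ and $L$ large, the tail family satisfies
$$R\ge10,\qquad aR=\sqrt{2K'\log(1/\delta)}+O(1). \tag{13}$$

All three families lie in $\mathcal Q_\tau$, for the following reasons.

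- *Smoothness.* The Hölder norm of $\theta_\omega$ is bounded because $\delta\le N_*^{-\beta}$. The derivatives of $F_0$ and $F_1$ are bounded independently of $R$.
- *Envelope.* Components supported in a fixed ball satisfy the envelope when $c_1$ is large. The remaining component is at most $\delta\|G_0\|_\infty$. It vanishes unless $|y|\le R+C_f$, and there $\delta\le e^{-c_2|y|^2/2}$.
- *Mean.* In the tail and bulk families, the conditional mean is exactly $f(u)$. In the mean family, it differs from $f(u)$ by at most $20\delta\le\tau$.

### B.2 Separation of the scores

For $X\sim(1-\theta)F_0+\theta F_1$, let $p_\theta$ be the density of $Z=aX+\xi$. Let $D_\theta(z)$ be the first coordinate of $\mathbb E[X|Z=z]$. Put $\theta_1=\theta_0+\delta$.

**Lemma 3.** For each family, there are a box $\Omega\subset\mathbb R^d$ of volume one and a number $\Gamma$ such that, on $\Omega$,
$$D_{\theta_1}>D_{\theta_0},\qquad(D_{\theta_1}-D_{\theta_0})^2\min(p_{\theta_0},p_{\theta_1})\ge\Gamma .$$
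Moreover, $\Gamma$ is at least $e^{-C\sqrt L}$ times the separation in the table.

**Proof.** Both $p_\theta$ and $p_\theta D_\theta$ are affine in $\theta$. Hence
$$D_{\theta_1}-D_{\theta_0}=\delta\,(D_1-D_0)\,\frac{p_0p_1}{p_{\theta_0}p_{\theta_1}}. \tag{14}$$
Let $r=\min\{2,(1+K')/(2K')\}$ for the tail family, and $r=1$ otherwise. Set
$$\Omega=[\zeta,\zeta+1]\times[0,1]^{d-1},\qquad\zeta=raR+2a+1 .$$

*Step 1: the gap $D_1-D_0$.* In the mean family, the supports give $D_1-D_0\ge18$.

In the other two families, $D_0$ is an odd function of $z_1$ bounded by $1$. Its derivative is $a\operatorname{Var}(X_1^0|Z=z)\le a$. Thus $|D_0(z_1)|\le\min(1,a|z_1|)$.

Under $G_R$, write $X_1=X_1^0+R\varsigma$, where $\varsigma$ is an independent uniform sign. On $\Omega$, we have $z_1-a\ge z_1/2$ and $aR\le z_1$. Therefore
$$\mathbb E[\varsigma|Z=z,X^0]=\tanh\big(aR(z_1-aX_1^0)\big)\ge\tfrac12\min(1,az_1),$$
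$$\big|\mathbb E[X_1^0|Z=z,\varsigma]\big|=|D_0(z_1-aR\varsigma)|\le2\min(1,az_1).$$
Since $R\ge10$, $z_1\ge1$ and $a\le C$, it follows that
$$D_1-D_0\ge(R/2-3)\min(1,az_1)\ge ca.$$

*Step 2: the bulk and mean families.* Here $\Omega$ and the supports of $F_0,F_1$ lie in a fixed bounded set. Every $p_\theta$ is therefore between two positive constants on $\Omega$. Equation (14) and Step 1 give the claim.

*Step 3: the tail family.* By (13), on $\Omega$,
$$p_0\approx e^{-r^2a^2R^2/2}\approx\delta^{r^2K'},\qquad p_1\approx e^{-(r-1)^2a^2R^2/2}\approx\delta^{(r-1)^2K'} .$$
Since $(2r-1)K'\le1$, we have $\delta p_1\preceq p_0$, and so $p_\delta\approx p_0$. By (14),
$$(D_\delta-D_0)^2\min(p_0,p_\delta)\succeq a^2\delta^2\,\frac{p_1^2}{p_0}\approx a^2\delta^{\,2+2(r-1)^2K'-r^2K'} .$$
The last exponent differs from $r-r(r-1)K'$ by $(2-r)\{1-(2r-1)K'\}$, which vanishes for our choice of $r$. It therefore equals $\kappa(K')=\kappa_t$. ∎

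Lemma 3 lets us decode $\omega$ from an accurate score. Given $s$ and $(z,v)\in\Omega\times[1/4,3/4]^k$, put $u_i=(i+v)/N_*$ and
$$\hat\omega_i(s;z,v)=\mathbf 1\Big\{[D_s(z,u_i)]_1>\tfrac12\big(D_{\theta_0}(z)+D_{\theta_1}(z)\big)\Big\}.$$
If $\hat\omega_i\ne\omega_i$, the integrand of $J$ under $q_\omega$ is at least $\Gamma/4$ at $(z,u_i)$. Hence, with $(z,v)$ uniform on its domain,
$$J(D_s)\ge\frac{\Gamma}{2^{k+2}}\;\mathbb E_{z,v}\Big[N_*^{-k}\sum_i\mathbf 1\{\hat\omega_i\ne\omega_i\}\Big]. \tag{15}$$

### B.3 Proof of Theorem 1(a)

Take $N_*=64N$. Suppose that every $q_\omega$ in one family admits some $s_\omega\in\mathcal S$ with $J\le\Gamma/2^{k+5}$. Average (15) over $\omega$. There is then a single $(z,v)$ at which the average fraction of wrong bits is at most $1/8$. At this point, at least half of the vectors $\omega$ have a fraction at most $1/4$ of wrong bits.

By Hoeffding's inequality, a Hamming ball of radius $N_*^k/4$ contains at most a fraction $e^{-N_*^k/8}$ of all vectors. The decoded vectors thus take at least $\frac12e^{N_*^k/8}$ distinct values.

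Each decoded vector compares the first coordinate of a member of $\mathcal S$ with fixed thresholds at the fixed inputs $(f(u_i)+\sigma_tz,u_i)$. By Sauer's lemma, there are at most $(e\,64^k)^{N^k}$ such vectors. This is a contradiction, because $1+\log x<x/8-\log2$ for $x\ge64$. Hence
$$\sup_q\inf_{s\in\mathcal S}J(D_s)\ge\Gamma/2^{k+5}.$$

The tail family gives $\Gamma\succeq a^2\mathcal E$. If $a>1/L$ or $\tau=0$, this already gives (3). Otherwise, $\kappa_t\ge2-2K_t\ge2-CL^{-2}$, so $\mathcal E\le CN^{-2\beta}$. The mean family then gives $\Gamma\succeq\min(\tau^2,\mathcal E)$, which is the other term of (3). ∎

### B.4 Proof of the lower bound in Theorem 2

We use Assouad's argument. Take $N_*=\lceil n^{1/(\beta+k)}\rceil$ for the tail family, and $N_*=\lceil n^{1/(2\beta+k)}\rceil$ for the other two.

Suppose that $\omega$ and $\omega'$ differ in one bit. Their conditional laws differ only on a cell of volume $N_*^{-k}$. Revealing the mixture label can only increase the Hellinger distance. Comparing Bernoulli labels therefore gives, for one observation,
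$$h^2\le2\delta N_*^{-k}\quad\text{(tail)},\qquad h^2\le4\delta^2N_*^{-k}\quad\text{(bulk and mean)}.$$
In each case, $h^2\le4/n$. The Hellinger affinity of the two $n$-sample laws is at least $(1-2/n)^n\ge c$. The two error probabilities of any test between them thus sum to at least $c^2/2$.

For fixed $(z,v)$, the bit $\hat\omega_i(\hat s;z,v)$ is such a test. Averaging (15) over uniform $\omega$ shows that every estimator has Bayes risk at least $c\,\Gamma$ for the loss $J$. Up to factors $e^{-C\sqrt L}$, the three families give the lower bounds
$$a^2n^{-\beta\kappa_t/(\beta+k)},\qquad a^2n^{-2\beta/(2\beta+k)},\qquad\min\{\tau^2,n^{-2\beta/(2\beta+k)}\}.$$
The first two give $a^2\mathcal E$, which suffices when $a>1/L$ or $\tau=0$. If $a\le1/L$ and $n$ is large, then $\alpha_t=2\beta/(2\beta+k)$. The third bound then gives the remaining term of (3). ∎

### B.5 Proofs of the corollaries

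**Corollary 1.** The upper bound follows from Theorem 1(b). For the lower bound, delete unused units. At most $e^{CS\log S}$ architectures then have at most $S$ nonzero parameters. By (R5) and Sauer's lemma, their union has pseudo-dimension at most $S(\log S)^{O(1)}$ under the depth restriction. Apply Theorem 1(a) with $N^k=S^{1+o(1)}$. ∎

**Corollary 2.** The exponent $\alpha_t$ is nondecreasing in $t$, so integrating the upper bound of Theorem 2 gives the upper bound here.

For the lower bound, use the tail and bulk families constructed at time $t_0$. For $t\in[t_0,t_0+L^{-1/2}]$, the value of $a$ changes by $O(L^{-1/2})$. Hence (13) remains valid with $K'=\min(K_{t_0},1)$. The proof of Lemma 3 uses the tail radius only through (13), so it holds throughout this interval with $\kappa_{t_0}$ in place of $\kappa_t$.

The Bayes bounds of Section B.4 therefore hold at all these times for the same two priors. Integrating over the interval loses only a factor $L^{-1/2}$ and gives $n^{-\alpha_{t_0}+o(1)}$. ∎
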